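# Computational hardness of fast rates for smooth neural networks: $T^{2/5}$ regret is achievable, and conditionally optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norm-bounded networks with analytic activations can be learned in polynomial time by embedding them in a kernel space. The price is square-loss regret of order $\sqrt T$, whereas an exponential-time learner has regret $O(kd\log T)$ against width $k$ in dimension $d$. We ask how much of this price is necessary, if the learner may be arbitrarily improper and its regret may carry any polynomial factor in $d$.

We give a polynomial-time algorithm with regret $\tilde O(d+d^{1/5}T^{2/5})$, for any width and for adversarial bounded inputs and labels. Under the tensor PCA conjecture, the exponent $2/5$ is optimal for unrestricted width. For large constant width, where logarithmic regret is statistically possible, the same conjecture excludes every exponent below $1/3$. We also show that beating $2/5$ for all constant widths, with a fixed polynomial in $d$, would solve a Gaussian testing problem that we prove hard for low-degree polynomials.

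## 1 Introduction

An improper learner escapes a hard optimization problem by searching a larger set of predictors. Under the square loss this can change the rate of learning. A class with few parameters admits regret logarithmic in the horizon $T$, while its tractable relaxation may only admit $\sqrt T$.

Hazan and Risteski (2018) asked whether such a loss can be unavoidable in a natural problem, and proved a lower bound for online sparse PCA from planted clique. As they observe, however, their game also has an efficient algorithm with regret $O(d^2\log T)$. Its hardness is therefore confined to short horizons, and a polynomial in the dimension absorbs it. This leaves the stronger form of their question:

*Is there a natural problem with logarithmic minimax regret in which every efficient learner must suffer a power of $T$, whatever polynomial in the dimension we allow? If so, which power?*

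We study this question for neural networks with smooth activations and bounded weights, a standard success of improper learning (Shalev-Shwartz et al., 2011; Zhang et al., 2016). Under the tensor PCA conjecture, a power of $T$ is indeed necessary. But it is not the power that the kernel relaxation gives.

Our algorithm achieves the exponent $2/5$ with no distributional assumption. It splits the tensor powers of the inputs, online, into two parts. One lies in a space of dimension about $M^2d$, where least squares has a fast rate. The other consists of matrices whose left and right factors both have small variance in every direction, and it costs about $\sqrt{T/M}$. Balancing the two gives $T^{2/5}$.

Two lower bounds meet this exponent. For wide networks we reduce from tensor PCA. For constant width that reduction reaches only $1/3$. To reach $2/5$ there, in the low-degree model, we place the inputs near the zero set of the network, in a way that low-degree tests cannot see.

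## 2 Overview of results

Fix an activation $\sigma(z)=\sum_j\sigma_jz^j$ with radius of convergence greater than $1$. We assume that $|\sigma|\le1$ on $[-1,1]$ and that $\sigma$ is not a polynomial. The logistic sigmoid, $\tanh$ and $\operatorname{erf}$ all qualify. Let

$$\mathcal N_k=\Big\{x\mapsto\sum_{i=1}^ka_i\,\sigma(\langle w_i,x\rangle)\ :\ \sum_i|a_i|\le1,\ \|w_i\|\le1\Big\},\qquad \mathcal N_\infty=\bigcup_k\mathcal N_k .$$

**Online network regression.** In each of $T\ge2$ rounds, the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $p_t\in[-1,1]$, and then sees $y_t\in[-1,1]$. Its regret against a class $\mathcal F$ is

$$\sum_{t=1}^T(p_t-y_t)^2-\inf_{f\in\mathcal F}\sum_{t=1}^T(f(x_t)-y_t)^2 .$$

The predictions may be produced in any way. The learner knows $d$ and $T$, and is *efficient* if it runs in time $\mathrm{poly}(d,T)$. For a randomized learner, a regret bound must hold in expectation on every fixed sequence. We compute with real numbers, and take eigendecompositions, exponentials and Gaussian sampling as primitives. The notation $\tilde O$ hides powers of $\log T$, and constants may depend on $\sigma$.

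Our hardness assumption is a weak form of the tensor PCA conjecture.

**Assumption 1.** *For every $\delta\in(0,1)$ there are arbitrarily large $\ell$ for which no randomized $\mathrm{poly}(n)$-time test distinguishes*

$$Y=G\qquad\text{from}\qquad Y=\lambda v^{\otimes\ell}+G,\qquad\lambda=n^{(1-\delta)\ell/4},$$

*with error probabilities tending to zero. Here $G$ has $n^\ell$ independent standard Gaussian entries, and $v$ is uniform in $\{\pm n^{-1/2}\}^n$.*

**Theorem 1.**

1. *(Faster rates, inefficiently) There is a learner with regret $O(kd\log T)$ against $\mathcal N_k$, and one with regret $\tilde O(d^{2/3}T^{1/3})$ against $\mathcal N_\infty$.*
2. *(Exponent $2/5$, efficiently) There is a deterministic efficient learner with regret $\tilde O(d+d^{1/5}T^{2/5})$ against $\mathcal N_\infty$.*
3. *(Hardness from tensor PCA) Suppose Assumption 1 holds, and fix any $C\ge 0$. If $\gamma<2/5$, no efficient learner has regret $O(d^CT^\gamma)$ against $\mathcal N_\infty$. If $\gamma<1/3$, the same holds against $\mathcal N_k$ for some constant $k=k(C,\gamma)$.*
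4. *(Low-degree hardness at constant width) For every $C\ge0$ and $\gamma<2/5$ there are constants $k$ and $\delta>0$, and an explicit testing problem in dimension $n$, with two properties. An efficient learner with regret $O(d^CT^\gamma)$ against $\mathcal N_k$ would solve it in polynomial time. All polynomials of degree at most $n^\delta$ have vanishing advantage on it.*

Part 2 extends to norm-bounded networks of any constant depth when the activation is entire (Section 5). By online-to-batch conversion, it gives expected excess square loss $\varepsilon$ from $\tilde O(d/\varepsilon+d^{1/3}\varepsilon^{-5/3})$ samples, under any distribution on bounded inputs and labels.

Part 4 needs no assumption, but it is a lower bound in a restricted model. Under Assumption 1 alone, we place the exponent for constant width only between $1/3$ and $2/5$.

## 3 Prior work

### 3.1 Improper learning of networks

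Shalev-Shwartz et al. (2011) learn a sigmoidal unit by embedding it in a kernel space, and Zhang et al. (2016) extend this to $\ell_1$-bounded networks. These embeddings give sample complexity $O(\varepsilon^{-2})$ and regret $O(\sqrt T)$, independently of $d$. Our bound is better once $T$ exceeds $d^2$ by a polylogarithmic factor. Explicit polynomial expansion, as in Livni et al. (2014), needs $d^{O(\log T)}$ features. Goel and Klivans (2017) obtain improvements under eigenvalue-decay assumptions on the inputs. We know of no earlier efficient bound $\mathrm{poly}(d)\,T^{1/2-\Omega(1)}$ for these classes on arbitrary inputs.

Our algorithm is built from known tools:

- Lemma 4 is a form of online PCA (Boutsidis et al., 2015; Karnin and Liberty, 2015). We chain it as in the tensor-train decomposition (Oseledets, 2011).
- Lemma 5 uses a ridge regression identity (Zhdanov and Kalnishkan, 2013) and matrix exponential weights with a second-order correction (Hazan et al., 2012; Steinhardt and Liang, 2014; Foster et al., 2018).
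- Combining a fast rate at a coarse scale with linearized losses at a fine scale follows Gaillard and Gerchinovitz (2015).

The new steps are the two-sided decomposition (5.3), and an efficient way to combine the two rates that preserves its variance bounds.

### 3.2 Hardness of improper learning

Besides Hazan and Risteski (2018), computational gaps for improper learners are known for online local learning (Awasthi et al., 2015), tensor completion (Foster and Risteski, 2019), and tracking (Assos et al., 2026). These concern the dependence on the alphabet, the dimension or the number of switches. Shalev-Shwartz et al. (2012) obtain a tradeoff between samples and time for a class built from one-way permutations. Our test in Section 7, which compares the learner with the zero predictor, follows Hazan and Risteski and Assos et al.

Tensor PCA was introduced by Richard and Montanari (2014). Its conjectured threshold $n^{\ell/4}$ is supported by sum-of-squares and low-degree lower bounds (Hopkins et al., 2017; Kunisky et al., 2019). There are also reductions to it from a hypergraph planted clique problem and from noisy XOR (Brennan and Bresler, 2020; Bresler and Harbuzova, 2026). We use the Gaussian cloning of Brennan et al. (2018).

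The problem in Part 4 of Theorem 1 is a labelled perturbation of the "parallel pancakes" of Diakonikolas et al. (2017). Our low-degree calculation follows the method of Mao and Wein (2021).

## 4 Part I: The fast rate with an inefficient algorithm

**Theorem 2 (Fast rate; restated).** *Exponential weights over a finite subset of $\mathcal N_k$ has regret $O(kd\log T)$ against $\mathcal N_k$.*

*Proof.* Round each $w_i$ to a $1/T$-net of the Euclidean ball, and $(a_i)$ to a $1/T$-net of the $\ell_1$ ball in its own norm. This leaves at most $(3T)^{kd+k}$ networks. Since $\sigma$ is Lipschitz on $[-1,1]$, rounding changes the total loss by $O(1)$.

The square loss on $[-1,1]$ is $1/8$-exp-concave. Exponential weights therefore has regret at most $8$ times the logarithm of the number of experts (Cesa-Bianchi and Lugosi, 2006, Section 3.3). ∎

The inefficient bound for $\mathcal N_\infty$ is proved at the end of the next section.

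## 5 Part II: Regret $T^{2/5}$ with an efficient algorithm

We compete with a larger class. For $A\in(\mathbb R^d)^{\otimes\ell}$, let $A^{(j)}$ be the $d^j\times d^{\ell-j}$ matrix whose rows are indexed by the first $j$ modes of $A$. Put

$$\|A\|_{\rm u}=\max_{0\le j\le\ell}\|A^{(j)}\|_* ,$$

where $\|\cdot\|_*$ is the trace norm. The case $j=0$ shows that $\|A\|_{\rm u}$ dominates the Euclidean norm $\|A\|_2$. Define

$$\mathcal P_{L,B}=\Big\{x\mapsto\sum_{\ell=0}^L\langle A_\ell,x^{\otimes\ell}\rangle\ :\ \sum_\ell\|A_\ell\|_{\rm u}\le B\Big\}.$$

The tensors need not be symmetric.

**Theorem 3 (Efficient rate; general form).** *Let $B\ge1$, and let $L\ge2$ and $1\le M\le T$ be integers. A deterministic learner running in time $\mathrm{poly}(d,L,T)$ has regret*

$$O\Big(L^3B^2+L^2\big(M^2d+B\sqrt{T/M}\big)\log(LT)\Big)$$

*against $\mathcal P_{L,B}$.*

A network in $\mathcal N_\infty$ has the expansion $A_\ell=\sigma_\ell\sum_ia_iw_i^{\otimes\ell}$. Hence $\|A_\ell\|_{\rm u}\le|\sigma_\ell|$, which decays geometrically. Truncation at $L=O(\log T)$ changes its values by at most $1/T$ and puts it in $\mathcal P_{L,B}$ with $B=O(1)$. Taking $M=\lceil(T/d^2)^{1/5}\rceil$ proves Part 2 of Theorem 1.

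The same bound holds for the deep networks of Zhang et al. (2016) when $\sigma$ is entire. These have constant depth, and the weights entering a unit have bounded $\ell_2$ norm in the first layer and bounded $\ell_1$ norm afterwards. To see this, note that $\|A\otimes A'\|_{\rm u}\le\|A\|_{\rm u}\|A'\|_{\rm u}$, because an unfolding cuts at most one factor. So the quantity $[g]=\sum_\ell2^\ell\|A_\ell\|_{\rm u}$ of an expansion $g$ is subadditive and submultiplicative, and $[\sigma(g)]\le\sum_j|\sigma_j|[g]^j$. Induction on the layers gives $[f]=O(1)$, and we truncate as before.

The proof of Theorem 3 rests on two lemmas. A *density matrix* is a positive semidefinite matrix of trace one.

**Lemma 4 (Splitting a stream).** *Let $v_1,\dots,v_T$ have norm at most $1$, and put $\Lambda=T/M$. Starting from $V_0=\{0\}$, let $\phi_t$ be the projection of $v_t$ on $V_{t-1}$, and let $r_t=v_t-\phi_t$. Let $V_t$ be the span of the eigenvectors of $S_t=\sum_{s\le t}r_sr_s^\top$ with eigenvalue greater than $\Lambda$. Then*

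$$V_{t-1}\subseteq V_t\subseteq\operatorname{span}(v_1,\dots,v_t),\qquad\dim V_T\le M,\qquad\|S_T\|\le2\Lambda .$$

**Lemma 5 (Combining a fast and a slow rate).** *Suppose that before predicting in round $t$, the learner receives a vector $\psi_t$ and a symmetric $q\times q$ matrix $Z_t$. Suppose $\|\psi_t\|^2\le\alpha$ and $\|\sum_tZ_t^2\|\le\nu$ for known $\alpha,\nu>0$, and that the $\psi_t$ span at most $D$ dimensions. Then a deterministic learner guarantees, for all vectors $\theta$ and density matrices $X$,*

$$\sum_t(p_t-y_t)^2\le\sum_t\big(\langle\theta,\psi_t\rangle+\langle X,Z_t\rangle-y_t\big)^2+\alpha\|\theta\|^2+4D\log(1+T)+\sqrt\nu\,(8\log q+2).$$

*It uses the $\psi_t$ only through their inner products, and runs in time $\mathrm{poly}(q,T)$.*

We first derive the theorem from the lemmas.

*Proof of Theorem 3.* Run $L$ copies of Lemma 4 in series. Put $\phi_{t,0}=1$. In round $t$, copy $j$ receives and splits the vector

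$$v_{t,j}=\phi_{t,j-1}\otimes x_t=\phi_{t,j}+r_{t,j}.$$

All these vectors have norm at most $1$. Let $V^j$ be the final subspace of copy $j$, with $V^0=\mathbb R$. Then $\phi_{t,j}\in V^j$ and $r_{t,j}\in V^{j-1}\otimes\mathbb R^d$.

**The decomposition.** Let $c_{t,m}=x_t^{\otimes m}-\phi_{t,m}$, so that $c_{t,0}=0$ and $\|c_{t,m}\|\le2$. Telescoping gives

$$c_{t,m}=\sum_{j=1}^mr_{t,j}\otimes x_t^{\otimes(m-j)}.\tag{5.1}$$

For any tensor $U$ of order $m$, Cauchy–Schwarz and Lemma 4 give

$$\sum_t\langle U,r_{t,j}\otimes x_t^{\otimes(m-j)}\rangle^2\le\sum_t\|r_{t,j}^\top U^{(j)}\|^2\le2\Lambda\|U\|_2^2 .$$

By the triangle inequality in $\mathbb R^T$, it follows that

$$\Big\|\sum_tc_{t,m}c_{t,m}^\top\Big\|\le2m^2\Lambda .\tag{5.2}$$

Now apply (5.1) with $m=\ell$, and split its trailing factors a second time:

$$x_t^{\otimes\ell}=\phi_{t,\ell}+\sum_{j=1}^{\ell}r_{t,j}\otimes\phi_{t,\ell-j}+\sum_{j=1}^{\ell-1}r_{t,j}\otimes c_{t,\ell-j}.\tag{5.3}$$

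Let $\psi_t$ be the concatenation, over $0\le\ell\le L$, of $\phi_{t,\ell}$ and the individual terms of the first sum. There are at most $(L+1)^2$ blocks. Each has norm at most $1$ and lies in a subspace of dimension at most $M^2d$ that does not depend on $t$. We may therefore take

$$\alpha=(L+1)^2,\qquad D=(L+1)^2M^2d .$$

Let $E_t$ be the block-diagonal matrix with blocks $r_{t,j}c_{t,m}^\top$, for $j,m\ge1$ and $j+m\le L$. Lemma 4 and (5.2) give

$$\Big\|\sum_tE_tE_t^\top\Big\|\le8\Lambda,\qquad\Big\|\sum_tE_t^\top E_t\Big\|\le2L^2\Lambda .\tag{5.4}$$

For $f\in\mathcal P_{L,B}$, equation (5.3) says that

$$f(x_t)=\langle\theta,\psi_t\rangle+\langle W,E_t\rangle .$$

Here $\theta$ consists of $\ell+1$ copies of each $A_\ell$, and $W$ is block-diagonal with blocks $A_{j+m}^{(j)}$. Thus $\|\theta\|^2\le(L+1)B^2$ and $\|W\|_*\le LB$.

**Implementation.** Store $\phi_{t,j}$ and $r_{t,j}$ as linear combinations of $v_{1,j},\dots,v_{t,j}$. We have the recursions

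$$\langle v_{s,j},v_{t,j}\rangle=\langle\phi_{s,j-1},\phi_{t,j-1}\rangle\langle x_s,x_t\rangle,\qquad\langle v_{s,j},x_t^{\otimes j}\rangle=\langle\phi_{s,j-1},x_t^{\otimes(j-1)}\rangle\langle x_s,x_t\rangle .$$

They let us run every copy of Lemma 4 in polynomial time. They also give the Gram matrices of the streams $\phi_{\cdot,j}$, $r_{\cdot,j}$ and $c_{\cdot,m}$, and hence that of $\psi$.

Online Gram–Schmidt now writes each stream $r_{\cdot,j}$ and $c_{\cdot,m}$ isometrically in $\mathbb R^T$. In these coordinates $E_t$ has at most $L^2T$ rows and columns, and (5.4) is unchanged. The matrix $W$ is multiplied on both sides by partial isometries, which cannot increase its trace norm. The new $W$ depends on the whole sequence. This is harmless, since Lemma 5 holds for all comparators simultaneously.

**Regret.** Apply Lemma 5 to $\psi_t$ and

$$Z_t=LB\begin{pmatrix}0&E_t\\E_t^\top&0\end{pmatrix},\qquad q\le2L^2T,\qquad\nu=2L^4B^2\Lambda .$$

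The matrix $W/(LB)$ is a convex combination of matrices $uv^\top$ with $u,v$ unit vectors. The same combination of the matrices $\frac12(u,v)(u,v)^\top$ is a density matrix $X$ with $\langle X,Z_t\rangle=\langle W,E_t\rangle$. Substituting in Lemma 5 gives the stated bound. ∎

*Proof of Lemma 4.* Since $r_t\perp V_{t-1}$, the matrices $S_t$ and $S_{t-1}$ agree on $V_{t-1}$. This subspace is invariant under both, so $V_{t-1}\subseteq V_t$. On its orthogonal complement $S_{t-1}$ has norm at most $\Lambda$, so $S_t$ has norm at most $\Lambda+1$ there. By induction, $\|S_t\|\le\Lambda+1\le2\Lambda$.

Since $\operatorname{tr}S_T\le T$, at most $M$ eigenvalues exceed $\Lambda$. Finally, $V_t$ lies in the span of $r_1,\dots,r_t$, which by induction lies in the span of $v_1,\dots,v_t$. ∎

The idea of Lemma 5 is as follows. For fixed $X$, ridge regression on the residuals $y_t-\langle X,Z_t\rangle$ gives predictions that are affine in $X$. We learn $X$ through this affine map, after checking that it does not increase the variance of the $Z_t$.

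*Proof of Lemma 5.* Let $K_{st}=\langle\psi_s,\psi_t\rangle/\alpha$. By Cholesky factorization there is a lower triangular $Q$ with unit diagonal such that

$$Q(I+K)Q^\top=\operatorname{diag}(h_1,\dots,h_T).$$

Row $t$ of $Q$ and the number $h_t$ depend only on $\psi_1,\dots,\psi_t$, and $h_t\ge(QQ^\top)_{tt}\ge1$. Since $K$ has rank at most $D$ and trace at most $T$,

$$\sum_t\log h_t=\log\det(I+K)\le D\log(1+T).\tag{5.5}$$

For every $e\in\mathbb R^T$, the formula for the ridge minimum gives

$$\sum_t\frac{(Qe)_t^2}{h_t}=e^\top(I+K)^{-1}e=\min_\theta\Big\{\sum_t(e_t-\langle\theta,\psi_t\rangle)^2+\alpha\|\theta\|^2\Big\}\le\|e\|^2 .\tag{5.6}$$

Put $\eta=1/(8\sqrt\nu)$. The learner is the following.

> **Algorithm 1.** In round $t$:
>
> 1. Form $\tilde Z_t=\sum_{s\le t}Q_{ts}Z_s$ and the affine function $g_t(X)=\langle X,\tilde Z_t\rangle-\sum_{s<t}Q_{ts}y_s$.
> 2. Let $X_t$ be the density matrix proportional to $\exp\big(-\sum_{s<t}(\eta G_s+\eta^2G_s^2)\big)$.
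> 3. Predict $p_t$, the value $g_t(X_t)$ clipped to $[-1,1]$.
> 4. On seeing $y_t$, set $G_t=2(p_t-y_t)\tilde Z_t/h_t$.

Fix a vector $u$. Applying (5.6) to each coordinate of the sequence $(Z_tu)_t$ gives $\sum_t\|\tilde Z_tu\|^2/h_t\le\sum_t\|Z_tu\|^2$. Hence $\|\sum_tG_t^2\|\le16\nu$, and in particular $\eta\|G_t\|\le1/2$.

Let $\Phi_t=\operatorname{tr}\exp\big(-\sum_{s\le t}(\eta G_s+\eta^2G_s^2)\big)$. We have $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, so the Golden–Thompson inequality gives

$$\Phi_t\le\Phi_{t-1}(1-\eta\langle X_t,G_t\rangle).$$

Also $\Phi_0=q$, and $\log\Phi_T\ge-\eta\sum_t\langle X,G_t\rangle-16\eta^2\nu$ for every density matrix $X$. Therefore

$$\sum_t\langle X_t-X,G_t\rangle\le\frac{\log q}{\eta}+16\eta\nu=\sqrt\nu\,(8\log q+2).\tag{5.7}$$

Clipping ensures $(p_t-y_t)(g_t(X_t)-p_t)\ge0$. Together with convexity of the square, this gives

$$\frac{(p_t-y_t)^2-(g_t(X)-y_t)^2}{h_t}\le\frac{2(p_t-y_t)(g_t(X_t)-g_t(X))}{h_t}=\langle X_t-X,G_t\rangle .$$

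Moreover $(p_t-y_t)^2(1-1/h_t)\le4\log h_t$. Summing over $t$,

$$\sum_t(p_t-y_t)^2\le\sum_t\frac{(y_t-g_t(X))^2}{h_t}+4\sum_t\log h_t+\sum_t\langle X_t-X,G_t\rangle .$$

Finally, $y_t-g_t(X)=(Qe)_t$ for $e_s=y_s-\langle X,Z_s\rangle$. The three sums are bounded by (5.6), (5.5) and (5.7), respectively. ∎

*The inefficient bound for $\mathcal N_\infty$.* We may assume $d\le T$. Use only the first split, $x_t^{\otimes\ell}=\phi_{t,\ell}+c_{t,\ell}$, and take $\psi_t=(\phi_{t,\ell})_{\ell\le L}$. Then $D\le(L+1)M$. Let $Z_t$ be diagonal, with the two entries

$$\pm\sum_{\ell\le L}\sigma_\ell\langle w^{\otimes\ell},c_{t,\ell}\rangle$$

for each $w$ in a $1/T$-net of the ball. Then $\log q=O(d\log T)$, and $\nu=O(L^2T/M)$ by (5.2).

After rounding and truncation, every network has the form $\langle\theta,\psi_t\rangle+\langle X,Z_t\rangle$ with $\|\theta\|=O(1)$. Here $X$ puts mass $|a_i|$ on the entry of the signed $i$-th unit, and splits any remaining mass equally between two opposite entries. Lemma 5 gives regret $\tilde O(M+d\sqrt{T/M})$. Taking $M=\lceil d^{2/3}T^{1/3}\rceil$ completes Part 1 of Theorem 1. ∎

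## 6 Part III: Hardness from tensor PCA

In this section and the next, $\ell\ge2$ is fixed, $n\to\infty$, and constants may depend on $\ell$. We may assume $\gamma>0$. Fix $b\in(0,\frac1{\ell+1})$ at which neither $\sigma$ nor any of its derivatives vanishes. Such a $b$ exists because each derivative is a nonzero analytic function.

**Theorem 6 (Hardness from tensor PCA; restated).** *Under Assumption 1, no efficient learner has regret $O(d^CT^\gamma)$ against $\mathcal N_\infty$ with $\gamma<2/5$. For $\gamma<1/3$, none has such regret against $\mathcal N_k$, for a suitable constant $k=k(C,\gamma)$.*

We hide the unknown spike among $r-1$ spikes of our own, and ask the learner to estimate their sum. It cannot tell which spike is the unknown one, so its estimate must correlate with that spike too.

Let $N=n^\ell$ and $d=n\ell+1$. For $I=(i_1,\dots,i_\ell)\in[n]^\ell$, let $x_I=(e_{i_1},\dots,e_{i_\ell},1)/\sqrt{\ell+1}$.

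**Lemma 7.** *There is $c>0$ such that, for large $n$, every $v\in\{\pm n^{-1/2}\}^n$ and every $|a|\le c$, some $f\in\mathcal N_{2^\ell}$ satisfies $f(x_I)=a\,(v^{\otimes\ell})_I$ for all $I$.*

*Proof of Theorem 6.* For the first claim, take $r=\lfloor\lambda^2/\log n\rfloor$, and choose $\delta,\ell$ from Assumption 1 with $C/\ell+5\gamma/2<1-\delta$. For the second, take $r=1$, choose them with $C/\ell+3\gamma/2<(1-\delta)/2$, and let $k=2^\ell$. Set

$$\mu=\lambda/\sqrt2,\qquad R=\lceil\mu^2r^2\rceil,\qquad T=\lfloor NR/2\rfloor,\qquad\tau=1/\log n,\qquad\kappa=\tau\mu/\sqrt R .$$

We have $T\le N^{5/2}$ in the first case and $T\le N^{3/2}$ in the second. In both cases the assumed regret bound $\mathcal R$ satisfies

$$\mathcal R+1=o(\tau^2\lambda^2r).\tag{6.1}$$

Given the tensor $Y$, the test proceeds as follows.

- Draw a standard Gaussian tensor $G'$. Form $Y'=(Y+G')/\sqrt2$ and $Y''=(Y-G')/\sqrt2$, whose noise tensors are independent.
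- Draw independent spikes $U_2,\dots,U_r$, each distributed as $v^{\otimes\ell}$, and add $\mu\sum_{a\ge2}U_a$ to $Y'$.
- Turn each entry into $R$ labels. To do so, append $R-1$ standard Gaussians and apply an orthogonal matrix whose first column is $R^{-1/2}\mathbf 1$. Then multiply by $\tau$ and clip to $[-1,1]$.
- Run the learner for $T$ rounds. In each round draw $I$ uniformly, and present $x_I$ with its next unused label. Answer "null" if the labels of some entry run out.
- Let $P_t\in\mathbb R^N$ list the predictions that the learner would make in round $t$ on each $x_I$. Put $\hat S=\frac1{\kappa T}\sum_tP_t$. Answer "planted" if $\langle\hat S,Y''\rangle>(\log n)^{1/4}\|\hat S\|_2$, and "null" otherwise.

This takes polynomial time. Under the null, $Y''$ is standard Gaussian and independent of $\hat S$, so the error probability is $o(1)$.

In the planted case, let $U_1=v^{\otimes\ell}$ and $S=\sum_{a=1}^rU_a$. Given $S$, the labels of entry $I$ before clipping are independent Gaussians with mean $\kappa S_I$ and variance $\tau^2$. Since $\kappa r\le\tau$, Lemma 7 shows that $\kappa S$ is computed by an average of $r$ networks in $\mathcal N_{2^\ell}$. Clipping changes the means by $n^{-\omega(1)}$. By a Chernoff bound, labels run out with probability at most $Ne^{-R/6}=o(1)$, so we may analyze the process with an unlimited supply.

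In round $t$, the learner's expected excess loss over $\kappa S$ is $\mathbb E\|P_t-\kappa S\|_2^2/N$, up to $n^{-\omega(1)}$. Put $\Delta=\hat S-S$. Jensen's inequality and (6.1) give

$$\mathbb E\|\Delta\|_2^2\le\frac{N(\mathcal R+1)}{\kappa^2T}=O\Big(\frac{\mathcal R+1}{\tau^2\lambda^2}\Big)=o(r).$$

Let $\Gamma$ be the Gram matrix of the $U_a$. Its off-diagonal entries have second moment $O(1/N)$, and $r^2=o(N)$. So the event $\mathcal E=\{\|\Gamma-I\|_F\le1\}$ has probability $1-o(1)$, and $\langle S,U_1\rangle\to1$ in probability. On $\mathcal E$ we have $\|S\|_2^2\le2r$ and $\sum_a\langle\Delta,U_a\rangle^2\le2\|\Delta\|_2^2$.

The estimate depends on the spikes only through their sum. By exchangeability,

$$\mathbb E\big[\langle\Delta,U_1\rangle^2\mathbf 1_{\mathcal E}\big]\le\frac2r\,\mathbb E\|\Delta\|_2^2=o(1).$$

Hence, with probability $1-o(1)$, we have $\langle\hat S,U_1\rangle\ge1/2$ and $\|\hat S\|_2\le2\sqrt r$. Then $\langle\hat S,Y''\rangle/\|\hat S\|_2$ is at least $\mu/(4\sqrt r)=\Omega(\sqrt{\log n})$ plus an independent standard Gaussian. The test answers "planted" with probability $1-o(1)$, contradicting Assumption 1. ∎

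*Proof of Lemma 7.* For $\xi\in\{\pm1\}^\ell$ let

$$w_\xi=(\xi_1v,\dots,\xi_\ell v,(\ell+1)b)/\sqrt{\ell+1},$$

which has norm at most $1$. Put $h=1/((\ell+1)\sqrt n)$. Substituting $\xi_j\mapsto\xi_j\operatorname{sign}(v_{i_j})$ gives

$$\mathbb E_\xi\Big[\sigma(\langle w_\xi,x_I\rangle)\prod_j\xi_j\Big]=n^{\ell/2}(v^{\otimes\ell})_I\;\mathbb E_\xi\Big[\sigma\Big(b+h\sum_j\xi_j\Big)\prod_j\xi_j\Big].$$

The left side is a network in $\mathcal N_{2^\ell}$. The last expectation does not depend on $v$ or $I$, and by Taylor's theorem it equals $h^\ell(\sigma^{(\ell)}(b)+o(1))$. So the coefficient of $(v^{\otimes\ell})_I$ tends to a nonzero constant. Scaling down the outer weights proves the lemma. ∎

## 7 Part IV: The exponent $2/5$ at constant width

In the previous section, width was used to make the target small: an average of $r$ spikes is $\sqrt r$ times smaller than one spike. We now get the same effect at constant width by choosing inputs on which the network nearly vanishes.

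Let $H_j$ be the monic Hermite polynomials for the standard Gaussian, and let $\bar H_j=H_j/\sqrt{j!}$. We use the following classical facts (Abramowitz and Stegun, 1964, Chapters 22 and 25).

- $H_\ell'=\ell H_{\ell-1}$. The roots of $H_\ell$ are real and simple, so $H_{\ell-1}$ vanishes at none of them.
- (Gauss quadrature) There is a random variable $\zeta$, supported on the roots of $H_\ell$, whose first $2\ell-1$ moments are those of a standard Gaussian.
- (Cramér's inequality) $|\bar H_j(u)|\le1.09\,e^{u^2/4}$ for all $j$ and all real $u$.

**Shifted pancakes.** Fix $\ell\ge2$ and $\delta\in(0,1)$. Let $\epsilon=n^{-(1-\delta)\ell/4}$ and $m=\lfloor\epsilon^{-4}/\log n\rfloor$. We observe $m$ pairs $(g_i,s_i)\in\mathbb R^n\times\{\pm1\}$, where the $s_i$ are independent uniform signs.

- Under $\mathbb Q$, the $g_i$ are independent standard Gaussians, independent of the signs.
- Under $\mathbb P$, a uniform unit vector $w$ is drawn. The components of the $g_i$ orthogonal to $w$ are standard Gaussian, and
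$$u_i:=\langle w,g_i\rangle=\zeta_i+\epsilon\,(s_i+\xi_i)\,H_{\ell-1}(\zeta_i).$$
Here $\zeta_i$ is a copy of $\zeta$, $\xi_i$ is uniform on $[-\frac12,\frac12]$, and all these draws are independent.

The noise $\xi_i$ gives the pancakes inverse-polynomial thickness. We include it because lattice methods can beat low-degree predictions when the noise is exponentially small (Zadik et al., 2022).

The *advantage* of a nonconstant polynomial $p$ is $|\mathbb E_{\mathbb P}p-\mathbb E_{\mathbb Q}p|/\sqrt{\operatorname{Var}_{\mathbb Q}p}$.

**Theorem 8 (Low-degree hardness at constant width; restated).** *Let $\gamma<2/5$, and choose $\ell,\delta$ with $C/\ell+5\gamma/2<1-\delta$. An efficient learner with regret $O(d^CT^\gamma)$ against $\mathcal N_{2\ell+1}$ yields a polynomial-time test between $\mathbb P$ and $\mathbb Q$ with error $o(1)$. However, all polynomials of degree at most $n^\delta$ have advantage $o(1)$.*

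Let $d=n+1$ and $x_i=(g_i/(2\sqrt n),\,1/2)$. Under either law, all the $x_i$ lie in the unit ball with probability $1-o(1)$. We need two lemmas.

**Lemma 9.** *There are constants $c_0,K>0$ such that the following holds for large $n$, with $\beta=c_0\epsilon n^{-\ell/2}$. Under $\mathbb P$, some $f\in\mathcal N_{2\ell+1}$ satisfies $\beta\le s_if(x_i)\le K\beta$ for every $i$.*

**Lemma 10.** *Every polynomial of degree at most $n^\delta$ has advantage $O(1/\sqrt{\log n})$.*

*Proof of Theorem 8.* The second claim is Lemma 10. For the first, choose an odd integer $R$ with $\sqrt R\,\beta K^2\in[\frac14,\frac12]$, and put $T=mR$. Then $T=O(n^{5\ell/2})$, so the assumed regret is $O(n^{C+5\gamma\ell/2})=o(m)$.

A *run* presents each $x_i$ for $R$ rounds. Its $R$ labels are uniform signs conditioned on having majority $s_i$. The *gain* of the run is

$$\mathcal G=\sum_t\big(y_t^2-(y_t-p_t)^2\big)=\sum_t(2y_tp_t-p_t^2)\le T .$$

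The test answers "null" if some $\|x_i\|>1$. Otherwise it performs $nT$ runs with fresh randomness, and answers "planted" if some run has gain at least $z=m/(20K^2)$.

Under $\mathbb Q$, given the inputs, the labels of any one run are independent uniform signs. Since $\cosh p\le e^{p^2/2}$, conditioning round by round gives $\mathbb Ee^{\mathcal G/2}\le1$. By a union bound, the test errs with probability at most $nTe^{-z/2}=o(1)$.

Under $\mathbb P$, condition on $w$ and the sample. A sum of $R$ uniform signs has expected absolute value at least $\sqrt R/2$. So the network of Lemma 9 has expected gain at least

$$m\big(\sqrt R\,\beta-RK^2\beta^2\big)\ge\frac m{8K^2}.$$

By the regret bound, $\mathbb E\mathcal G\ge2z$ for large $n$. Since $\mathcal G\le T$, each run has gain at least $z$ with probability at least $z/T\ge1/T$. The runs are conditionally independent, so all of them fail with probability at most $e^{-n}$. ∎

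*Proof of Lemma 9.* Put $h=1/(4\sqrt n)$, and $\omega_k=k/(2\ell)$ for $0\le k\le2\ell$. The weight vector $(\omega_kw/2,\,2b)$ has norm at most $1$, and its inner product with $x_i$ is $b+\omega_khu_i$.

Write $H_\ell(u)=\sum_j\eta_ju^j$, with $\eta_j=0$ for $j>\ell$. Choose outer weights that solve the Vandermonde system

$$\sum_{k=0}^{2\ell}a_k\omega_k^j=c\,\frac{j!\,\eta_j\,h^{\ell-j}}{\sigma^{(j)}(b)},\qquad0\le j\le2\ell .$$

The matrix does not depend on $n$, and the right side is $O(c)$. So $\sum_k|a_k|\le1$ for a small constant $c>0$. The $u_i$ are bounded, and Taylor's theorem gives

$$f(x_i)=ch^\ell H_\ell(u_i)+O(h^{2\ell+1}).$$

Expanding $H_\ell$ around its root $\zeta_i$,

$$s_iH_\ell(u_i)=\ell\epsilon\,(1+s_i\xi_i)\,H_{\ell-1}(\zeta_i)^2+O(\epsilon^2).$$

This lies between two positive constant multiples of $\epsilon$. Since $h^{\ell+1}=o(\epsilon)$, the lemma follows. ∎

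*Proof of Lemma 10.* Under $\mathbb Q$, the products $\prod_i\bar H_{\alpha_i}(g_i)s_i^{e_i}$ form an orthonormal basis, where the $\alpha_i$ are multi-indices and $e_i\in\{0,1\}$. Let $\Sigma$ be the sum of their squared $\mathbb P$-means over $\sum_i|\alpha_i|\le n^\delta$. By Cauchy–Schwarz, the squared advantage is at most $\Sigma-1$.

The generating function of the Hermite polynomials gives, for $|\alpha|=j$,

$$\mathbb E_{\mathbb P}[\bar H_\alpha(g)\mid w,u,s]=\sqrt{j!/\alpha!}\;w^\alpha\,\bar H_j(u).$$

Let $\kappa_j=(\mathbb E\bar H_j(u))^2+(\mathbb E\,s\bar H_j(u))^2$, so that $\kappa_0=1$. With $w'$ an independent copy of $w$, the multinomial theorem gives

$$\Sigma=\sum_{j_1+\dots+j_m\le n^\delta}\mathbb E\langle w,w'\rangle^{j_1+\dots+j_m}\prod_{i=1}^m\kappa_{j_i}.$$

Put $\rho=n^{-(1-\delta)/2}$, so that $\rho^\ell=\epsilon^2$. For $1\le J\le n^\delta$ we have $0\le\mathbb E\langle w,w'\rangle^J\le(J/n)^{J/2}\le\rho^J$. Hence

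$$\Sigma\le\Big(1+\sum_{j\ge1}\kappa_j\rho^j\Big)^m .\tag{7.1}$$

For $1\le j<2\ell$, Taylor's theorem gives

$$\bar H_j(u)=\bar H_j(\zeta)+\epsilon(s+\xi)\bar H_j'(\zeta)H_{\ell-1}(\zeta)+O(\epsilon^2).$$

By quadrature, $\mathbb E\bar H_j(\zeta)=0$. Therefore

$$\mathbb E\bar H_j(u)=O(\epsilon^2),\qquad\mathbb E\,s\bar H_j(u)=\epsilon\,\mathbb E[\bar H_j'(\zeta)H_{\ell-1}(\zeta)]+O(\epsilon^2).$$

We distinguish three ranges of $j$.

- If $1\le j<\ell$, the last expectation equals its Gaussian value by quadrature, and this is zero by orthogonality. So $\kappa_j=O(\epsilon^4)$.
- If $\ell\le j<2\ell$, then $\kappa_j=O(\epsilon^2)$.
- If $j\ge2\ell$, then $\kappa_j=O(1)$ uniformly in $j$, by Cramér's inequality and the boundedness of $u$.

It follows that

$$\sum_{j\ge1}\kappa_j\rho^j=O(\epsilon^4+\epsilon^2\rho^\ell+\rho^{2\ell})=O(\epsilon^4).$$

Since $m\epsilon^4\le1/\log n$, inequality (7.1) gives $\Sigma=1+O(1/\log n)$. ∎

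## 8 Conclusion

For smooth norm-bounded networks, the kernel relaxation gives up more than efficiency requires: the exponent $1/2$ can be lowered to $2/5$ on arbitrary bounded data. Under the tensor PCA conjecture, however, a power of $T$ remains even where the minimax regret is logarithmic. No fixed polynomial in the dimension removes it for all constant widths.

Two questions are left open. The first is whether the exponent $2/5$ at constant width follows by reduction from a standard assumption; we have established it only through a low-degree lower bound. The second is whether the factor $d^{1/5}$ in the upper bound is necessary.

## References

M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. 1964.

A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

P. Awasthi, M. Charikar, K. Lai, and A. Risteski. Label optimal regret bounds for online local learning. *COLT*, 2015.

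C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty. Online principal components analysis. *SODA*, 2015.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

D. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.

D. Foster and A. Risteski. Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. *COLT*, 2019.

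P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

S. Goel and A. Klivans. Eigenvalue decay implies polynomial-time learnability for neural networks. *NeurIPS*, 2017.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

E. Hazan and A. Risteski. Computational hardness of fast rates for online sparse PCA: improperness does not help. Manuscript, 2018.

S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer. The power of sum-of-squares for detecting hidden structures. *FOCS*, 2017.

Z. Karnin and E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

R. Livni, S. Shalev-Shwartz, and O. Shamir. On the computational efficiency of training neural networks. *NeurIPS*, 2014.

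C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 2011.

E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.

S. Shalev-Shwartz, O. Shamir, and E. Tromer. Using more data to speed-up training time. *AISTATS*, 2012.

J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.

I. Zadik, M. J. Song, A. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

Y. Zhang, J. Lee, and M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.

F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.
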